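# An Energy Bound on the Horizon of Constrained Linear MPC, and Horizon-Independent Effort per Time-Step for Stable Input-Constrained Plants

Claude

*Autonomous unpublished manuscript*

Abstract— **The effort of linear quadratic model predictive control (MPC) grows with the horizon, and known bounds on the horizon that recovers the infinite horizon optimum rest on invariant sets or decay rates of the particular plant. We prove a bound that needs neither. For every stabilizable and detectable problem with polyhedral constraints around the origin and finite optimal cost, all constraints are inactive after $8nE$ steps, where $n$ is the state dimension and $E$ is the normalized energy of the optimal constrained signal. This is sharp up to the factor 8. For stable plants with input constraints we derive a fast gradient controller that approaches the infinite horizon cost with an effort per time-step independent of the horizon, the time constants and the state. The effort is polynomial in the dimensions, the condition number, the aspect ratio of the input set and the inverse accuracy. Under the strong exponential time hypothesis, the dependence on accuracy cannot be made logarithmic.**

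## I. Introduction

This paper studies how much computation per time-step is needed for model predictive control (MPC) of constrained, discrete-time, linear systems with quadratic costs. The finite horizon in MPC stands in for an infinite one. A complete complexity certificate must therefore say how long the horizon has to be, and how much work a horizon of that length causes.

For a given horizon, Richter, Jones and Morari [1], [2] bound the number of fast gradient iterations *a priori*. In an idealized warm-starting setting, they suggest that the effort need not grow with the horizon. Horizon-independent iteration bounds are derived in [3], iteration budgets for closed-loop stability in [4], and an exact interior point iteration count in [5]. In all of these results every iteration processes the whole horizon, so the number of operations per time-step still grows with it. Offline approximation avoids this, but general size bounds such as those in [6] are exponential in the state dimension.

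It is classical that some finite horizon recovers the constrained linear quadratic regulator (LQR) [7]–[9]. The bound in [8] divides the cost by the least stage cost outside an invariant set of the unconstrained regulator. This divisor depends on the plant and can be arbitrarily small. The horizon can also be found for a given plant by multi-parametric programming [10], or during the solution process [11].

In this paper we show that the horizon $8nE$ always suffices, where $E$ is the energy of the optimal constrained signal in units of the squared inradius of the constraint set (Theorem 1). The result requires stabilizability, detectability, finite optimal cost and the Riccati terminal weight. It covers unstable plants and state constraints. Apart from $n$, the plant and the weights enter only through $E$, which for input constraints is bounded by the cost.

For stable plants with input constraints we obtain two certificates. A cold start needs work essentially linear in the cost of the free response (Proposition 1). A controller that carries its computation across time-steps needs only a fixed amount of work per time-step, whatever the state and the time constants (Theorem 2). Its guarantee concerns accumulated suboptimality and allows for disturbances. Proposition 2 gives conditional lower bounds for both settings.

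Without constraints, Theorem 1 reduces to a discrete relative of the inequalities for exponential sums in [12]. The idea of comparing a signal with its shifts comes from that literature. The constrained optimum is not an exponential sum, and the new step is to pair its shifts with those of the multipliers. Spreading a solve over several time-steps [13] and re-planning on events [14] are known devices. Our contribution there is the uniform certificate.

## II. MPC Control Problem Formulation

We consider the system and constraints

$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k\in\mathbb Y, \tag{1}$$

with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The polyhedron $\mathbb Y$ contains the Euclidean ball of radius $a>0$ around the origin. For $U=(u_0,u_1,\dots)$ and $x_0=x$, the cost is

$$J_\infty(U;x)=\sum_{k\ge0}\ell(x_k,u_k),\qquad \ell(x,u)=\tfrac12x^TQx+\tfrac12u^TRu .$$

Its infimum subject to (1) is $J^*_\infty(x)$. A feasible $U$ with $J_\infty(U;x)\le J_\infty^*(x)+\varepsilon$ is an *$\varepsilon$-solution*.

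Throughout, $Q\ge0$, $R>0$, $(A,B)$ is stabilizable and $(Q,A)$ is detectable. The unconstrained minimum is then $\frac12x^TSx$, where $S$ is the stabilizing solution of the Riccati equation. It is attained by a feedback $u=Kx$ with $A+BK$ stable. The MPC problem has no terminal constraint:

$$J_N^*(x)=\min\Big\{\tfrac12x_N^TSx_N+\sum_{k<N}\ell(x_k,u_k)\ :\ y_k\in\mathbb Y\text{ for }k<N\Big\}. \tag{2}$$

**Definition 1 (Exact Horizon, Energy):** The *$N$-optimal trajectory* is the solution of (2), continued by $u_k=Kx_k$ for $k\ge N$. Horizon $N$ is *exact* at $x$ if this trajectory satisfies $y_k\in\mathbb Y$ for all $k$. The *energy* of a trajectory is $E=\sum_{k\ge0}\|y_k\|^2/a^2$.

The $N$-optimal trajectory is the unique minimizer of $J_\infty$ under the constraints at times $k<N$. Hence $J_N^*\le J_\infty^*$, and an exact horizon yields the unique infinite horizon optimum.

## III. An Energy Bound on the Horizon

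This section shows that a late active constraint forces a proportional amount of energy. We work with the optimality conditions, which are linear and time-invariant except for one inequality.

### A. Shifted Optimality Conditions

**Definition 2 (Extremal):** Let $b>0$. A sequence $(x_k,u_k,\lambda_k,\nu_k)_{k\ge0}$, with $y_k=Cx_k+Du_k$, is a *$b$-extremal* if $x_k,u_k,\lambda_k$ decay exponentially, only finitely many $\nu_k$ are nonzero, and for all $k$

$$\begin{aligned}x_{k+1}&=Ax_k+Bu_k,\\ \lambda_k&=Qx_k+A^T\lambda_{k+1}+C^T\nu_k,\\ 0&=Ru_k+B^T\lambda_{k+1}+D^T\nu_k,\end{aligned} \tag{3}$$

$$\nu_k^Ty_k\ge b\|\nu_k\| . \tag{4}$$

Every tail of a $b$-extremal is a $b$-extremal. We correlate multipliers and constrained signal through

$$\Gamma_{ij}=\sum_{k\ge0}\nu_{i+k}^Ty_{j+k},\qquad i,j\ge0 .$$

**Lemma 1:** If finitely many scalars $c_i$ satisfy $\sum_ic_ix_i=0$, then $\sum_{i,j}c_ic_j\Gamma_{ij}\le0$.

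*Proof:* Put $\tilde x_k=\sum_ic_ix_{i+k}$, and define $\tilde u,\tilde\lambda,\tilde\nu,\tilde y$ in the same way. These sequences satisfy (3), which gives

$$\tilde\lambda_k^T\tilde x_k-\tilde\lambda_{k+1}^T\tilde x_{k+1}=2\ell(\tilde x_k,\tilde u_k)+\tilde\nu_k^T\tilde y_k .$$

The left side sums to zero because $\tilde x_0=0$. Therefore $\sum_{i,j}c_ic_j\Gamma_{ij}=\sum_k\tilde\nu_k^T\tilde y_k\le0$. ■

The next lemma is a variant of the standard inequality between trace and rank.

**Lemma 2:** Let $G$ be a real square matrix with $c^TGc\le0$ on a subspace of codimension at most $n$. Then $\operatorname{tr}G\le\sqrt n\,\|G\|_F$, where $\|\cdot\|_F$ is the Frobenius norm.

*Proof:* The symmetric part of $G$ has the same trace, no larger Frobenius norm, and at most $n$ positive eigenvalues. Apply the Cauchy–Schwarz inequality to these eigenvalues. ■

The multipliers may differ by arbitrary orders of magnitude. We therefore apply Lemma 2 on a window in which their tail sums are under control.

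**Lemma 3:** If a $b$-extremal has some $\nu_k\ne0$, then there is an integer $h\ge1$ with

$$\sum_{k<h}\|y_k\|^2\ge\frac{b^2h}{8n}.$$

*Proof:* Let $\rho=\max_{h\ge1}\sum_{k<h}\|y_k\|^2/(b^2h)$. The maximum exists because $y$ is square-summable. Put

$$\pi_k=\nu_k^Ty_k\ge0,\qquad s_i=\sum_{k\ge i}\pi_k=\Gamma_{ii}.$$

The sequence $s_i$ is nonincreasing and eventually zero, and $s_0>0$. Let $q\ge1$ maximize $q^2s_{q-1}$, and write $s_*=s_{q-1}>0$. Then for all $i\ge0$

$$s_i\le\frac{s_*q^2}{(i+1)^2},\qquad \sum_{l>i}s_l\le\frac{s_*q^2}{i+1}. \tag{5}$$

The window $\mathbb I=\{i:\ q/2\le i+1\le q\}$ has more than $q/2$ elements, and $s_i\ge s_*$ on it. Define $G_{ij}=\Gamma_{ij}/\sqrt{s_is_j}$ for $i,j\in\mathbb I$. This matrix has unit diagonal. By Lemma 1, its quadratic form is nonpositive on the subspace $\sum_ic_ix_i/\sqrt{s_i}=0$. Lemma 2 gives

$$|\mathbb I|^2\le n\|G\|_F^2 . \tag{6}$$

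By (4) and the Cauchy–Schwarz inequality,

$$\Gamma_{ij}^2\le s_i\sum_{k\ge0}\pi_{i+k}\|y_{j+k}\|^2/b^2 .$$

The definition of $\rho$ gives $\sum_{j\in\mathbb I}\|y_{j+k}\|^2\le b^2\rho(q+k)$. Moreover, $\sum_kk\pi_{i+k}=\sum_{l>i}s_l$. Together with (5), this yields

$$\sum_{j\in\mathbb I}G_{ij}^2\le\frac{\rho}{s_*}\Big(qs_i+\sum_{l>i}s_l\Big)\le\rho q\,f\Big(\frac{i+1}{q}\Big),\qquad f(t)=\frac1{t^2}+\frac1t .$$

By convexity, $f(t)\le10-8t$ on $[\frac12,1]$. The mean of $(i+1)/q$ over $\mathbb I$ is at least $\frac34$, so $\|G\|_F^2\le4\rho q|\mathbb I|$. Now (6) gives $q/2<|\mathbb I|\le4n\rho q$, that is, $\rho>1/(8n)$. ■

### B. Main Result

**Theorem 1:** Under the assumptions of Section II the following hold.

(i) Every $N$-optimal trajectory satisfies

$$\min\{a^2,\|y_k\|^2\}\le\frac{8n}{k+1}\sum_{j\ge0}\|y_j\|^2,\qquad\forall k\ge0 . \tag{7}$$

In particular, if its energy $E$ satisfies $\lfloor8nE\rfloor\le N$, then $N$ is exact.

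(ii) If $J_\infty^*(x)<\infty$, then the infinite horizon optimum exists and satisfies (7). If $E^*$ is its energy, then every horizon $N\ge\lfloor8nE^*\rfloor$ is exact.

*Proof:* First consider a $b$-extremal with $\nu_k\ne0$. Apply Lemma 3, discard the first $h$ steps, and repeat until time $k$ has been discarded. The discarded intervals are disjoint and cover $0,\dots,k$. Hence

$$b^2(k+1)\le8n\sum_{j\ge0}\|y_j\|^2 . \tag{8}$$

(i) Fix $k$ with $y_k\ne0$. Let $0<b<\min\{a,\|y_k\|\}$ and fix the vector $e=y_k/\|y_k\|$. We create a multiplier at time $k$ by a perturbation. Take problem (2) with horizon $N'=\max\{N,k+1\}$, impose the constraints only at times $j<N$, and add the linear term $\delta e^T(Cx_k+Du_k)$ with $\delta>0$.

This is a strongly convex quadratic program, so its solution depends continuously on $\delta$. Continue the solution by $u=Kx$ and denote its constrained signal by $y^\delta$. As $\delta\to0$, we have $y^\delta\to y$ in $\ell^2$.

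The constraints are affine, so the Karush–Kuhn–Tucker conditions hold. They are (3) with $\nu_j=\nu_j'$ for $j\ne k$ and $\nu_k=\nu_k'+\delta e$. Here $\nu'_j$ is an outer normal to $\mathbb Y$ at $y_j^\delta$ for $j<N$, and zero otherwise. For $j\ge N'$, the Riccati equation gives (3) with $\lambda_j=Sx_j$.

Since $\mathbb Y$ contains the ball of radius $a$, we have $\nu_j'^Ty_j^\delta\ge a\|\nu_j'\|$. For small $\delta$ we also have $e^Ty_k^\delta\ge b$, and so

$$\nu_k^Ty_k^\delta\ge b(\|\nu_k'\|+\delta)>0 .$$

Thus (4) holds and $\nu_k\ne0$. Apply (8), let $\delta\to0$, and let $b$ increase to $\min\{a,\|y_k\|\}$. This proves (7). For $k\ge\lfloor8nE\rfloor$ the right side of (7) is below $a^2$, so $y_k$ is interior to $\mathbb Y$.

(ii) By detectability there is a matrix $H$ with $A-HQ$ stable. Writing $x_{k+1}=(A-HQ)x_k+HQx_k+Bu_k$ shows that every trajectory has energy at most $c(\|x\|^2+J_\infty(U;x))$, with a constant $c$ depending on the problem data. Since $J_N^*\le J_\infty^*$, the energies of the $N$-optimal trajectories are bounded in $N$. By (i), some horizon $N'$ is exact, and then so is every longer one.

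The optimum therefore exists and satisfies (7). If $\lfloor8nE^*\rfloor\le N<N'$, its constraints at times $N,\dots,N'-1$ are inactive. By convexity they can be deleted without changing the solution, so $N$ is exact. ■

**Remark 1:** For input constraints $u_k\in\mathbb U$, take $y=R^{1/2}u$ and $a^2=\min_{u\in\partial\mathbb U}u^TRu$. Then $E^*\le2J_\infty^*(x)/a^2$. Hence every $N\ge16n\bar J/a^2$ is exact on the set $\{J_\infty^*\le\bar J\}$, which is invariant in closed loop. The plant need not be stable, and no invariant set has to be computed. Beyond this horizon the difference $J_{N-1}^*-J_N^*$, whose analogue governs warm-starting in [1, Prop. 4], is exactly zero.

## IV. Fast Gradient Methods for the Infinite Horizon

We now turn to the problem class of [1]. Matrix $A$ is stable and $y_k=u_k\in\mathbb U$, where the polytope $\mathbb U$ lies between the balls of radii $a$ and $d$ around the origin.

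Let $P$ solve $A^TPA+Q=P$ and put $|x|^2=x^TPx$, so that $J_\infty(0;x)=\frac12|x|^2$. Unobservable modes affect neither the cost nor $|x|$. They can be removed, so we treat $|\cdot|$ as a norm. We write $V=J_\infty^*$ and denote the optimal input sequence by $U^*$.

### A. Computational Aspects

Let $0<\mu<L$ satisfy

$$\mu\|U\|^2\le2J_\infty(U;0)\le L\|U\|^2 \tag{9}$$

for all square-summable $U$, and put $\kappa=L/\mu$. By Parseval's identity, it suffices that $\mu$ and $L$ bound the eigenvalues of $R+G(z)^*QG(z)$ on the unit circle, where $G(z)=(zI-A)^{-1}B$, cf. [3].

The objective of (2) is $J_\infty$ minimized over the inputs from time $N$ on. Its Hessian therefore has eigenvalues in $[\mu,L]$ for every $N$. Since $U=0$ is feasible, strong convexity gives

$$\mu\|U^*\|^2\le|x|^2 . \tag{10}$$

If $L\|\delta U\|^2\le\theta^2|x|^2$, then (9), the Cauchy–Schwarz inequality and $2V(x)\le|x|^2$ give

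$$\nabla J_\infty(U^*;x)^T\delta U\le\theta|x|^2,\qquad 2J_\infty(\delta U;0)\le\theta^2|x|^2 . \tag{11}$$

We count work in *stage operations*. Each consists of $O((n+m)^2)$ arithmetic operations and at most one projection on $\mathbb U$. A gradient is obtained by a forward simulation and a backward costate recursion, so one fast gradient iteration for (2) takes $N$ stage operations. The quantities $P,S,K,\mu,L$ are computed offline.

We use the following result [1, Thm. 1, Lemmas 4 and 5], [15]. After one projected gradient step from zero and $i$ fast gradient iterations, the iterate is feasible. Its objective exceeds the minimum by at most $\frac L2(1-1/\sqrt\kappa)^i$ times the squared norm of the minimizer.

**Lemma 4:** Run $i$ such iterations on (2) with horizon

$$N(x)=\Big\lfloor\frac{8n|x|^2}{\mu a^2}\Big\rfloor+1 . \tag{12}$$

Continue the result by $u=Kx$ and project every entry of the resulting sequence on $\mathbb U$. This gives a feasible sequence $\hat U$ with

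$$L\|\hat U-U^*\|^2\le\kappa^2e^{-i/\sqrt\kappa}|x|^2 .$$

Its first $N(x)$ entries take $(i+2)N(x)$ stage operations, and each further entry takes one.

*Proof:* By (10) and Theorem 1, $N(x)$ is exact. Let $\tilde U$ be the continued sequence before projection. Its cost $J_\infty(\tilde U;x)$ equals the objective value of the iterate. It satisfies the first $N(x)$ constraints, under which $U^*$ is optimal. Hence

$$\tfrac\mu2\|\tilde U-U^*\|^2\le J_\infty(\tilde U;x)-V(x)\le\tfrac L2e^{-i/\sqrt\kappa}\|U^*\|^2 .$$

Projection does not increase the distance to $U^*$, and (10) gives the bound. The two extra sweeps are the initial step and the computation of the final state. ■

### B. Coldstart Fast Gradient Method

**Proposition 1:** For $0<\varepsilon\le|x|^2$, the first $N(x)$ inputs of an $\varepsilon$-solution of the infinite horizon problem are obtained with at most

$$N(x)\Big(\Big\lceil2\sqrt\kappa\,\ln\frac{2\kappa|x|^2}{\varepsilon}\Big\rceil+2\Big)$$

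stage operations.

*Proof:* By Lemma 4, (11) applies to $\delta U=\hat U-U^*$ with $\theta=\varepsilon/(2|x|^2)\le\frac12$. The excess cost is at most $(\theta+\theta^2/2)|x|^2\le\varepsilon$. ■

### C. Warmstart Fast Gradient Method

The cold-start bound grows with $|x|^2$, which is large for slow plants and at high sampling rates. However, the number of inputs that can be replaced by zero at small relative loss is also proportional to $|x|^2$. By (12), the time available for computing thus grows as fast as the work.

Algorithm 1 exploits this. It is warm-started in the sense that it carries its plan and its unfinished iterations from one time-step to the next. It acts on the disturbed plant

$$x_{t+1}=Ax_t+Bu_t+w_t .$$

**Algorithm 1** Fast Gradient Controller with Fixed Effort per Time-Step

**Require:** $\theta\in(0,\frac14]$, $\eta=\sqrt\theta$, $I=\lceil\sqrt\kappa\ln(2\kappa^2/\theta^2)\rceil$

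At each time $t=0,1,\dots$:

1. If $t=0$, or $|x_t-p_t|>\eta|x_t|$, or $|x_t|<\sigma/2$, start a new *episode*. Set $s=t$, $p_t=x_t$, $\sigma=|x_t|$ and $T=\lfloor\theta^2\sigma^2/(2Ld^2)\rfloor$.
2. If $t\le s+T$, carry out the next of $T+1$ equal shares of the computation in Lemma 4, for state $x_s$ and $i=I$.
3. Apply $u_t=0$ if $t<s+T$, and $u_t=\hat u_{t-s}$ otherwise.
4. Update the prediction $p_{t+1}=Ap_t+Bu_t$.

We measure the loss caused by an input $u\in\mathbb U$ by

$$g(x,u)=\ell(x,u)+V(Ax+Bu)-V(x)\ge0 .$$

This is the least $\varepsilon$ for which $u$ is the first input of an $\varepsilon$-solution. The exact infinite horizon controller has $g=0$.

**Lemma 5:** Let the times $t_0\le t<t_1$ belong to one episode, and let $|x_t|\le M$ at these times. Then

$$\sum_{t=t_0}^{t_1-1}g(x_t,u_t)\le\tfrac32\theta\sigma^2+|x_{t_0}-p_{t_0}|^2+4\eta M\sum_{t=t_0}^{t_1-1}|w_t| .$$

*Proof:* Extend $u_t$ and $p_t$ to all $t\ge s$ as if the episode never ended. Let $(\bar x_t,\bar u_t)_{t\ge s}$ be the optimal trajectory from $x_s$. Put

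$$\delta u_t=u_t-\bar u_t,\qquad\delta x_t=p_t-\bar x_t,\qquad z_t=x_t-p_t .$$

Lemma 4 and the choice of $T$ give

$$L\|\delta U\|^2\le\tfrac12\theta^2\sigma^2+LTd^2\le\theta^2\sigma^2 .$$

Applying (9) to $\delta U$ with its entries from time $t$ on set to zero shows $|\delta x_t|\le\theta\sigma$. The tests in Step 1 give $\sigma\le2M$, and $|z_t|\le\eta M$ for $t_0\le t<t_1$. In particular, $\theta\sigma\le\eta M$.

The function $V$ is convex. At every point it is touched from above by a quadratic with Hessian $P$, namely the cost of the input sequence that is optimal there. Hence $V$ is differentiable, and its gradient is 1-Lipschitz with respect to $|\cdot|$ [15, Thm. 2.1.5]. Differentiating the touching quadratic shows that $\lambda_t=\nabla V(\bar x_t)$ satisfies $\lambda_t=Q\bar x_t+A^T\lambda_{t+1}$. The derivative of $J_\infty$ with respect to $u_t$ at the optimum is $\gamma_t=R\bar u_t+B^T\lambda_{t+1}$. Put

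$$\Delta_t(x)=V(x)-V(\bar x_t)-\lambda_t^T(x-\bar x_t),\qquad 0\le\Delta_t(x)\le\tfrac12|x-\bar x_t|^2 .$$

Subtracting $g(\bar x_t,\bar u_t)=0$ and expanding, we obtain

$$g(x_t,u_t)=\ell(\delta x_t+z_t,\delta u_t)+\gamma_t^T\delta u_t+\Delta_{t+1}(p_{t+1}+Az_t)-\Delta_t(p_t+z_t).$$

By the Lyapunov equation, the first term is at most $2\ell(\delta x_t,\delta u_t)+|z_t|^2-|Az_t|^2$. With $\Phi_t(z)=|z|^2-\Delta_t(p_t+z)$, this gives

$$g(x_t,u_t)\le c_t+\Phi_t(z_t)-\Phi_{t+1}(Az_t),\qquad c_t=2\ell(\delta x_t,\delta u_t)+\gamma_t^T\delta u_t . \tag{13}$$

We sum (13) over $t_0\le t<t_1$ and bound three groups of terms.

First, optimality over a product set gives $\gamma_t^T\delta u_t\ge0$. Thus all $c_t$ are nonnegative, and (11) gives $\sum_tc_t\le(\theta^2+\theta)\sigma^2$.

Second, the boundary terms satisfy $\Phi_{t_0}(z_{t_0})\le|z_{t_0}|^2$ and, for every $z$,

$$-\Phi_{t_1}(z)\le\tfrac12|\delta x_{t_1}+z|^2-|z|^2\le\theta^2\sigma^2 .$$

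Third, for $t_0\le t\le t_1-2$, both $Az_t$ and $z_{t+1}=Az_t+w_t$ lie in the ball $|z|\le\eta M$. On this ball $\Phi_{t+1}$ has Lipschitz constant $2\eta M+(\theta\sigma+\eta M)\le4\eta M$. Hence $\Phi_{t+1}(z_{t+1})-\Phi_{t+1}(Az_t)\le4\eta M|w_t|$.

The claim follows from $\theta+2\theta^2\le\frac32\theta$. ■

**Theorem 2:** For a stable plant with input constraints, Algorithm 1 uses at most

$$W=2+(I+2)\Big(1+\frac{16\,n\kappa d^2}{a^2\theta^2}\Big)$$

stage operations at every time-step, for all states and disturbances. Its performance is as follows.

(i) Without disturbances, for every $x_0$,

$$\sum_{t\ge0}\ell(x_t,u_t)\le J_\infty^*(x_0)+2\theta|x_0|^2 .$$

(ii) With arbitrary disturbances, on every interval $t_0\le t<t_1$ on which $|x_t|\le M$,

$$\sum_{t=t_0}^{t_1-1}g(x_t,u_t)\le9\theta M^2+6\sqrt\theta\,M\sum_{t=t_0}^{t_1-1}|w_t| .$$

*Proof:* Since $T+1\ge\max\{1,\theta^2\sigma^2/(2Ld^2)\}$, (12) gives

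$$\frac{N(x_s)}{T+1}\le1+\frac{16n\kappa d^2}{a^2\theta^2}.$$

Rounding the shares adds one stage operation. The tests, the prediction and the generation of a further entry of $\hat U$ add another. Also $T<N(x_s)$, so $\hat u_T$ is available at time $s+T$.

(i) Here $x_t=p_t$, so $\sigma$ is at least halved from one episode to the next. By Lemma 5 the losses sum to at most $\frac32\theta\cdot\frac43|x_0|^2$. Summing the definition of $g$ along the trajectory gives the claim.

(ii) Let $\Omega=\sum_{t=t_0}^{t_1-1}|w_t|$, and let $\sigma_1,\sigma_2,\dots$ belong to the episodes that meet the interval. Then $\sigma_1\le2M$, and $\sigma_j\le M$ for $j\ge2$.

For $j\ge3$, either $\sigma_j<\sigma_{j-1}/2$ or episode $j$ was started by the mismatch test. In the second case, $|Az|\le|z|$ shows that $\eta\sigma_j$ is at most the sum of $|w_t|$ over episode $j-1$. Therefore

$$\sum_{j\ge2}\sigma_j^2\le M^2+\frac14\sum_{j\ge2}\sigma_j^2+\frac{M\Omega}\eta,\qquad\text{so}\qquad\sum_{j\ge1}\sigma_j^2\le\frac{16}3M^2+\frac{4M\Omega}{3\eta}.$$

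Apply Lemma 5 to the part of each episode that lies in the interval. The initial mismatch term is at most $\theta M^2$ for the first episode and zero for the others. The total is at most $8\theta M^2+2\eta M\Omega+\theta M^2+4\eta M\Omega$. ■

**Remark 2:** Let $r=\lambda_{\min}(R)$. By (9), every trajectory from $x$ satisfies $|x|\le(\sum_kx_k^TQx_k)^{1/2}+\sqrt{L-r}\,\|U\|$. Hence $|x|^2\le2(L/r)J_\infty^*(x)$, and the cost in (i) is within a factor $1+4\theta L/r$ of the optimum.

**Remark 3:** The length of the stored plan still grows with $N(x)$, and single inputs may be far from optimal. The constants in $W$ are not tuned for implementation. What the theorem establishes is that the horizon, the state and the stability margin of $A$ drop out of the operation count once $n$, $m$, $\kappa$, $\mathbb U$ and $\theta$ are fixed.

### D. Limits of the Certificates

Proposition 1 is logarithmic in the accuracy but linear in $|x|^2$. Theorem 2 is independent of $|x|$ but polynomial in $1/\theta$. We show that the two advantages cannot be combined under the strong exponential time hypothesis (SETH) [16]. This hypothesis states that for every $\delta>0$ there is a clause width $\omega$ such that satisfiability of $\omega$-CNF formulas in $v$ variables cannot be decided in time $O(2^{(1-\delta)v})$. The periodic encoding below is the device used in [17].

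**Proposition 2:** Assume SETH and fix $c,\delta>0$. Consider stable single-input problems with $\mathbb U=[-1,1]$, $\kappa\le\frac54$ and rational data of $\beta$ bits, including state and accuracy. No algorithm returns the first input of an $\varepsilon$-solution in time $O(\beta^c(1+|x|^2)^{1-\delta})$. For $\varepsilon=2\theta|x|^2$, none does so in time $O(\beta^c\theta^{-(1-\delta)/3})$.

*Proof:* We may take $\delta<1$. Given a formula of width $\omega$, split its variables into $b\ge\omega$ blocks of at most $s=\lceil v/b\rceil$ variables each. Choose distinct primes $p_1,\dots,p_b\in[2^s,2^{s+1}]$, which is possible for large $v$. Time $t$ assigns to block $j$ the last binary digits of $t\bmod p_j$. By the Chinese remainder theorem, every assignment occurs at some time $t<H=\prod_jp_j\le2^{v+2b}$. We may assume that the assignment at $t=0$ is not satisfying.

Let $Z=\binom b\omega$. Let $f_t$ count the sets of $\omega$ blocks that contain a clause violated at time $t$. Put $h=1/(8ZH)$, $\alpha=1-h$ and

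$$r_t=\alpha^t\Big(1+\frac{1-2f_t}{2Z}\Big)>0 .$$

The sequence $f_t$ is a sum of $Z$ sequences of period at most $2^{\omega(s+1)}$. Thus $r_t$ is the output of damped cyclic shift registers with at most $Z2^{\omega(s+1)}+1$ states. Add two states, initially zero,

$$\zeta_{t+1}=u_t-2r_t,\qquad\xi_{t+1}=\alpha\xi_t+h(u_t-r_t),$$

and take $\ell=\frac12(u^2+\zeta^2)+\frac14\xi^2$. With $e=u-r$ and $\xi=Fe$, the cost is

$$J_\infty=\|r\|^2+\|e\|^2+\tfrac14\|Fe\|^2 .$$

The matrix $F$ is nonnegative with row and column sums at most one. Hence $\mu=2$ and $L=\frac52$ are admissible, and $|x|^2\le11/h$. The optimum satisfies

$$e_t=\operatorname{clip}_t\big(-\tfrac14(F^TFe)_t\big), \tag{14}$$

where $\operatorname{clip}_t$ is the projection on $[-1-r_t,1-r_t]$. The right side is a contraction in both $\ell^2$ and $\ell^1$.

Let $o_t=\max\{r_t-1,0\}$, so that $\operatorname{clip}_t(0)=-o_t$. If the formula is unsatisfiable, then $o=0$ and $e=0$. Otherwise some $t<H$ has $r_t\ge(1-\frac1{8Z})(1+\frac1{2Z})$, so $\|o\|_1\ge1/(4Z)$. From (14) we get $\|e+o\|_1\le\frac14\|e\|_1$, and therefore $\|e+o\|_1\le\frac13\|o\|_1$. Moreover, $(F^TF)_{0t}=h\alpha^t/(2-h)$, and $\alpha^t\ge\frac23$ wherever $o_t>0$. Thus

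$$-\tfrac14(F^TFe)_0\ge\frac h8\Big(\frac23-\frac13\Big)\|o\|_1\ge\frac h{96Z}.$$

Since $1-r_0\ge1/(2Z)$, it follows that $e_0\ge h/(96Z)$.

For $\varepsilon\le(h/(200Z))^2$, strong convexity puts the first input of an $\varepsilon$-solution within $h/(200Z)$ of the optimal one. This input therefore decides satisfiability. For fixed $b$ and $\omega$ we have $|x|^2=O(2^v)$, and a value $\theta=\Theta(2^{-3v})$ suffices. Both $\beta$ and the construction time are $2^{O(\omega v/b)}$. For $b$ large, either algorithm would run in time $O(2^{(1-\delta/2)v})$ for every $\omega$, contradicting SETH. ■

The best exponent of $1/\theta$, between the $\frac13$ of Proposition 2 and the $2$ of Theorem 2, remains open.

## V. Illustrative Example

We show that the constant 8 in Theorem 1 cannot be replaced by any number below 1. This holds for every $n$, even for stable single-input plants.

Consider first $\xi_{i+1}=\alpha\xi_i+u_i$ with $0<\alpha<1$, $Q=R=1$ and $\mathbb U=[-1,1]$. The unconstrained gain $K$ is negative, and the closed-loop pole is $\phi=\alpha/(1+S)\le\frac12$. For an integer $q\ge1$, put

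$$\xi_q=-1/K,\qquad \xi_i=(\xi_{i+1}+1)/\alpha\ \text{ for }i<q .$$

The inputs $u_i=-1$ for $i\le q$ and $u_i=K\xi_i$ for $i>q$ generate this trajectory from $\xi_0$ and are feasible.

The derivative of the cost with respect to $u_i$ is $u_i+\lambda_{i+1}$, where $\lambda_i=\sum_{j\ge0}\alpha^j\xi_{i+j}$. It vanishes for $i\ge q$. It is positive for $i<q$, because $\xi_i$ and hence $\lambda_i$ are strictly decreasing. The trajectory is therefore optimal, and its multipliers are nonzero exactly at times $0,\dots,q-1$. Its energy is

$$E^*=q+\frac1{1-\phi^2}\le q+\frac43 .$$

Now take the system of order $n$

$$x^{(1)}_{k+1}=\alpha x^{(n)}_k+u_k,\qquad x^{(j+1)}_{k+1}=x^{(j)}_k\quad(1\le j<n),$$

with $\ell=\frac12\big((x^{(n)})^2+u^2\big)$ and initial state $(\xi_0,0,\dots,0)$. Since $x^{(n)}_{k+n}=\alpha x_k^{(n)}+u_k$, the problem splits into $n$ interleaved copies of the scalar one. Only the copy at times $n-1,2n-1,\dots$ is excited.

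The energy is unchanged, and the last nonzero multiplier occurs at time $nq-1$. No horizon shorter than $nq\ge n(E^*-\frac43)$ is therefore exact. Since $q$ is arbitrary, the product of state dimension and energy is the correct worst-case order of the horizon.
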